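# The Token Cost of Accumulation: Exact data efficiency of training from merged low-rank weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Accumulated low-rank training saves memory by training a small adapter, merging it into a frozen matrix and starting again. In linear regression on a fixed dataset, finitely many merges recover the full-rank solution. Pretraining, however, gives each adapter fresh data. We determine how much of this data can survive the merges. For an $n\times m$ regression layer and long stages, the best possible asymptotic efficiency equals the fraction of the energy of a Gaussian $n\times m$ matrix carried by its top $r$ singular values. A damped form of AccLoRT attains it. The converse covers every measurable way of training the adapters from the current residuals. For square layers the efficiency is about $4r/n$ when $r\ll n$, and between 43% and 64% at the ranks used for AccLoRT's 60M–1B models. With Gaussian inputs and any number $T$ of samples per stage, its order is $\min\{1,r/\min(n,m,T)\}$. We also bound the efficiency of stochastic approximation schemes for general networks by a constant times the trainable fraction of the parameters.

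## 1 Introduction

Pretraining a language model is limited by memory and by data. ReLoRA (Lialin et al., 2024) and AccLoRT (Anonymous) address the first limit by building each weight matrix as a sum of low-rank adapters, trained one after another. The theoretical support for AccLoRT is an equivalence result. By Theorem 5.1 of that paper, about $\min(n,m)/r$ exactly trained adapters add up to the least-squares solution.

That theorem gives the same dataset to every stage. In pretraining, a stage sees its tokens once, and whatever it does not write into its adapter is lost. The sum may reach full rank and still waste most of the data. This leaves a basic question open: *how many tokens does accumulation need to match full-rank training, when the adapters are trained in the best possible way?*

We answer it in the regression model of the AccLoRT paper. Let $G$ be an $n\times m$ standard Gaussian matrix, and put

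$$e_*=\frac1{nm}\,\mathbb E\sum_{i\le r}\sigma_i(G)^2 .\tag{1}$$

With long stages and many merges, $t$ samples are worth at best $e_*t$ samples of full-rank training. This fraction is also the share of a pure-noise matrix that one adapter can fit. Our contributions are as follows.

- We prove a Cramér–Rao-type bound for accumulation. It allows discontinuous, randomized, biased and time-varying optimizers, with adapters of unlimited precision.
- We attain the bound by merging the $j$-th exactly trained adapter with weight $1/(e_*j)$.
- We determine the effect of the merge frequency up to constants. Constant efficiency requires either $r\gtrsim\min(n,m)$ or a merge every $O(r)$ samples.
- We extend the obstruction to general likelihood models, for stochastic approximation schemes.

## 2 Related works

**Merged adapters.** Convergence of chains of adapters is studied by Xia et al. (2024) and Malinovsky et al. (2024). X. Li et al. (2026) characterize the matrices that repeated merging can reach. Anantha et al. (2026) bound the generalization error of boosted adapters, and Arunan (2026) gives minimax rates for a single adapter. Z. Li et al. (2026) optimize low-rank gradient estimators. Our question concerns the optimum over all ways of training the adapters, measured against full-rank estimation.

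**Estimation under information constraints.** The closest lower bounds limit the number of bits sent per batch (Zhang et al., 2013; Barnes et al., 2020). For Gaussian means they bound the efficiency by a constant times the number of bits per parameter. At AccLoRT's ranks a 16-bit adapter holds more than $nm$ bits, so these bounds show no loss. A sharp constant is known for adaptive one-bit estimation of a scalar, where the Gaussian efficiency is $2/\pi$ (Kipnis & Duchi, 2022). We constrain only the shape of the updates. Error feedback (Stich et al., 2018) falls outside our model, since it keeps the dense buffer that accumulation is designed to avoid.

**Tools.** Our attainability proof follows classical stochastic approximation (Chung, 1954; Fabian, 1968). Choosing the update function to minimize the asymptotic variance goes back to Polyak & Tsypkin (1980). The numerator of (1) is a nonconvex version of the statistical dimension of Amelunxen et al. (2014). Proposition 3.2 uses an argument of Perlman & Olkin (1980), and covering bounds like the one behind Proposition 3.3 appear in Zhang & Kileel (2023). The main new argument is the converse, Theorem 4.2.

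## 3 Theoretical background

### 3.1 One-pass regression and accumulation rules

Let $P=nm$ and $1\le r\le\min(n,m)$. We identify $n\times m$ matrices with vectors in $\mathbb R^P$, with norm $|\cdot|$ and outer product $\otimes$. The operator norm is $\|\cdot\|$. Let $K$ be the set of matrices of rank at most $r$, and let $\Pi_r$ be the rank-$r$ truncated SVD.

Stage $j$ receives $T$ fresh samples

$$Y_j=W^*X_j+\Xi_j,\qquad |W^*|\le1 .$$

The noise matrices $\Xi_j$ are independent standard Gaussians. The inputs $X_j\in\mathbb R^{m\times T}$ are independent copies of a matrix $X$, independent of the noise, with $\mathbb EXX^\top=TI$ and $\mathbb E|X|^4<\infty$. Known input and noise covariances reduce to this case by whitening, which preserves rank. Batches are *balanced* if $XX^\top=TI$ almost surely.

**Definition 3.1.** An *accumulation rule* is a sequence of measurable maps $\varphi_j$ with values in $K$. With independent random seeds $\omega_j$, it generates

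$$W_0=0,\qquad W_j=W_{j-1}+\Delta_j,\qquad \Delta_j=\varphi_j(X_j,\;Y_j-W_{j-1}X_j,\;\omega_j).$$

This covers every optimizer that sees the frozen weights through the loss and resets its state at each merge. Initialization, learning-rate schedule and computation within a stage are unrestricted.

A rule is *symmetric* if, for all signed permutation matrices $U,U'$, replacing the current error $W^*-W_{j-1}$ by $U(W^*-W_{j-1})U'$ changes the law of $\Delta_j$ to that of $U\Delta_jU'$. SGD and Adam are symmetric whenever the input law and the initialization have the same invariance.

### 3.2 Efficiency

After $t=jT$ samples, define the normalized error matrix and risk

$$\mathsf C_j(W^*)=t\,\mathbb E\,(W_j-W^*)\otimes(W_j-W^*),\qquad \rho_j=\sup_{W^*}\operatorname{tr}\mathsf C_j(W^*).$$

Full-rank least squares has $\mathsf C_j=I$ for balanced batches and $\mathsf C_j\to I$ for Gaussian inputs. We set

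$$\mathrm{Eff}=\Big(\limsup_j\,\sup_{W^*}\|\mathsf C_j(W^*)\|\Big)^{-1},\qquad \mathrm{Eff}_{\rm loss}=\frac{P}{\limsup_j\rho_j}.$$

A rule with $\mathrm{Eff}=e$ asymptotically matches, in every direction, least squares on $et$ samples. The quantity $\mathrm{Eff}_{\rm loss}\ge\mathrm{Eff}$ makes the same comparison for the excess prediction loss.

### 3.3 Bounds for the energy captured by an adapter

The matrix $Z=\Xi X^\top/\sqrt T$ is the normalized score of one stage. It has mean zero and covariance $I$. For a cone $\mathcal C$, define

$$\operatorname{cap}(\mathcal C)=1-\frac1P\inf_{b\in\mathbb R^P}\mathbb E\operatorname{dist}^2(Z+b,\mathcal C),\qquad e_1=\operatorname{cap}(K),\qquad e_2=\sup_J\operatorname{cap}(JK),$$

where $J$ ranges over the linear maps of $\mathbb R^P$. The offset $b$ accounts for biased adapters.

**Proposition 3.2** (Offsets do not help). *For balanced batches, $e_1=e_*$. In general,*

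$$e_1\le e_*+2\beta,\qquad \beta^2=\tfrac1m\,\mathbb E\,|XX^\top/T-I|^2 .$$

For i.i.d. inputs $\beta^2=O(1/T)$. For standard Gaussian inputs $\beta^2=(m+1)/T$.

**Proposition 3.3** (Linear images). *For standard Gaussian inputs, $e_2\le Cr/\min(n,m,T)$, where $C$ is an absolute constant.*

Both are proved in Appendix A.

## 4 Damped accumulation and its optimality

### 4.1 Method

Fix $\eta\in[0,1)$ such that $\pi=\Pr(XX^\top\succeq(1-\eta)TI)$ is positive.

---

**Algorithm 1** Damped accumulation, stage $j$

1. If $X_jX_j^\top\not\succeq(1-\eta)TI$, return $\Delta_j=0$.
2. Fit the residuals: $\widehat E=(Y_j-W_{j-1}X_j)X_j^\top(X_jX_j^\top)^{-1}$.
3. Add to each row of $\widehat E$ independent Gaussian noise of covariance $I/((1-\eta)T)-(X_jX_j^\top)^{-1}$.
4. Return $\Delta_j=\Pi_r(\widehat E)/(\pi e_*j)$.

---

**Damped versus plain accumulation.** For balanced batches take $\eta=0$. Steps 1 and 3 then do nothing, and $\Pi_r(\widehat E)$ is the exactly trained adapter of AccLoRT's Theorem 5.1. The only change is the merge weight. As in that theorem, we specify the outcome of a stage and leave its computation to the inner optimizer.

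**Theorem 4.1** (Attainability). *Algorithm 1 is symmetric and satisfies $\mathsf C_j\to I/((1-\eta)\pi e_*)$, uniformly in $W^*$.*

The proof is in Appendix B.

### 4.2 A lower bound for every optimizer

**Theorem 4.2** (Converse).

*(a) Every accumulation rule has $\mathrm{Eff}\le e_1$.*

*(b) Every rule has $\mathrm{Eff}_{\rm loss}\le e_2$. Every symmetric rule has $\mathrm{Eff}_{\rm loss}\le e_1$.*

*(c) For all $c,\gamma>0$ there is an $N_0$, independent of the rule, with the following property. If $N\ge N_0$ and $\rho_j\le c$ for $\sqrt N\le j\le N$, then $\rho_N\ge(1-\gamma)P/e_2$. For symmetric rules, $e_1$ replaces $e_2$.*

Part (c) covers schedules tuned to a known horizon, provided the intermediate losses stay within some constant factor of the full-rank rate.

The proof is in Appendix C. Its idea is that the normalized error covariance $V$ should evolve as

$$V_j-V_{j-1}\approx\frac{V_{j-1}-V_{j-1}^2}{j}+D_j .$$

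Here $D_j\succeq0$ measures the gap between the adapter and the ideal full-rank update, and the rank constraint keeps it away from zero. For an arbitrary rule this recursion can fail, because rare large errors may dominate the covariance and then be undone in one stage. We prove it for a bounded substitute for the covariance, truncated gradually over many scales.

### 4.3 The exact efficiency of accumulation

**Theorem 4.3** (Main result). *For balanced batches,*

$$\max_{\text{all rules}}\mathrm{Eff}\;=\;\max_{\text{symmetric rules}}\mathrm{Eff}_{\rm loss}\;=\;e_* .$$

*For i.i.d. inputs, both suprema are at most $e_*+2\beta$, and both tend to $e_*$ as $T\to\infty$.*

*Proof.* The upper bounds follow from Theorem 4.2 and Proposition 3.2. For balanced batches, apply Theorem 4.1 with $\eta=0$ and $\pi=1$. For i.i.d. inputs, the law of large numbers gives $\pi\to1$ for each fixed $\eta>0$. ∎

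Since $e_*<1$ whenever $r<\min(n,m)$, the equivalence with full-rank training fails on streaming data with long stages, however many merges are made.

## 5 Consequences for pretraining

### 5.1 Wide layers

Let $n=m\to\infty$ with $r/n$ fixed. The singular values of $G/\sqrt n$ follow the quarter-circle law. Integrating it over $[2\cos(\phi/2),2]$ gives

$$\frac rn=\frac{\phi-\sin\phi}{\pi},\qquad e_*\to\frac{\phi-\sin\phi\cos\phi}{\pi},\qquad 0\le\phi\le\pi,$$

where $\pi$ is now the usual constant. For small $r/n$ the limit is about $4r/n$. This is twice the trainable fraction of the parameters, and four times the efficiency of updating $r$ random rows.

Table 1: The limiting formula at the ranks and widths of the AccLoRT paper. These are computed values for square regression layers.

| Model | 60M | 130M | 350M | 1B |
|---|---|---|---|---|
| $r/n$ | 100/512 | 200/768 | 200/1024 | 300/2048 |
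| Efficiency $e_*$ | 0.53 | 0.64 | 0.53 | 0.43 |
| Data multiplier $1/e_*$ | 1.90 | 1.56 | 1.90 | 2.35 |

### 5.2 The frontier between rank and frequency

**Theorem 5.1.** *For standard Gaussian inputs and every $T\ge1$, let $\kappa=\min\{1,r/\min(n,m,T)\}$. Then, over all rules,*

$$\kappa\le\sup\mathrm{Eff}\le\sup\mathrm{Eff}_{\rm loss}\le C\kappa ,$$

*where $C$ is an absolute constant.*

The upper bound follows from Theorem 4.2(b), Proposition 3.3 and $e_2\le1$. The lower bound is proved in Appendix B.

Once a stage contains $\min(n,m)$ samples, its length affects the optimal efficiency by at most a constant factor. This is consistent with the weak dependence on frequency reported in the AccLoRT ablations.

### 5.3 General networks and losses

Now let $\theta\in\mathbb R^P$ collect the weight matrices of a model $\mathbb P_\theta$. Let $K$ consist of the tuples of matrices of rank at most $r$, with $p=\sum_l r(n_l+m_l)$ trainable parameters. Assume that

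$$d\mathbb P_{\theta+h}/d\mathbb P_\theta=1+\langle h,s\rangle+o(|h|)\quad\text{in }L^2(\mathbb P_\theta),\qquad F=\mathbb E\,s\otimes s\succ0 .$$

Let $S$ be the score of a batch $\mathcal D$ of $T$ independent samples. Let $\tau_T$ be the Wasserstein-2 distance from $(TF)^{-1/2}S$ to a standard Gaussian. The central limit theorem gives $\tau_T\to0$.

Consider $W_j=W_{j-1}+\psi(W_{j-1},\mathcal D_j)/j$, where the optimizer $\psi$ takes values in $K$. Assume that $W\mapsto\psi(W,\cdot)$ is continuous at $\theta$ in $L^2(\mathbb P_\theta)$. Assume also that the true weights are a fixed point: $\mathbb E_W\psi(W,\mathcal D)=0$ for $W$ near $\theta$. Put

$$M=-\nabla_W\mathbb E_\theta\psi(W,\mathcal D)\big|_{W=\theta},\qquad \Sigma=\mathbb E_\theta\,\psi(\theta,\mathcal D)\otimes\psi(\theta,\mathcal D).$$

When the classical limit theorem for stochastic approximation applies (Fabian, 1968), the limiting covariance $V$ of $\sqrt j(W_j-\theta)$ solves

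$$MV+VM^\top-V=\Sigma .\tag{2}$$

**Proposition 5.2.** *The derivative $M$ exists, and every positive definite solution of (2) satisfies*

$$\frac{P}{T\operatorname{tr}(FV)}\le\frac{Cp+2\tau_T^2}{P},$$

*where $C$ is an absolute constant.*

The left side is the efficiency in log loss relative to maximum likelihood. For long stages it is therefore at most a constant times the trainable fraction $p/P$, whatever the architecture. The proof is in Appendix D.

## 6 Conclusion

On streaming data, accumulation pays for its memory savings with samples, and formula (1) gives the exact price in regression. The result has three limits.

- It is asymptotic in the number of merges, so it does not contradict the perplexities reported for AccLoRT after 4 to 20 stages.
- It assumes that the optimizer state is reset at each merge.
- For rules that are not symmetric, we determine $\mathrm{Eff}$ exactly but $\mathrm{Eff}_{\rm loss}$ only up to an absolute constant.

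## A Some results on Gaussian matrices

**Proof of Proposition 3.2.** We first show that, for every $b$,

$$\mathbb E\operatorname{dist}^2(G+b,K)\ge\mathbb E\operatorname{dist}^2(G,K)=P(1-e_*).\tag{3}$$

By transposition, assume $n\le m$ for this step. The ordered singular values of $G$ have density proportional to

$$\prod_i\sigma_i^{m-n}e^{-\sigma_i^2/2}\prod_{i<l}(\sigma_i^2-\sigma_l^2)_+ .$$

Each factor is log-supermodular. Under a log-supermodular density, coordinatewise nondecreasing functions are nonnegatively correlated. This is the FKG inequality (Karlin & Rinott, 1980).

Relative to this law, the singular values of $G+b$ have density

$$e^{-|b|^2/2}\,\mathbb E\exp\langle b,U\operatorname{diag}(\sigma)U'\rangle,$$

with $U,U'$ independent Haar orthogonal matrices. This function is convex and even in each $\sigma_i$, hence nondecreasing for $\sigma_i\ge0$. Its mean is one. Correlating it with $\sum_{i>r}\sigma_i^2$ proves (3).

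For balanced batches $Z$ is standard Gaussian, so $e_1=e_*$. In general $Z$ has the law of $G\Lambda$, where $\Lambda=(XX^\top/T)^{1/2}$ is independent of $G$. We have

$$\mathbb E|G\Lambda-G|^2=n\,\mathbb E|\Lambda-I|^2\le n\,\mathbb E|\Lambda^2-I|^2=P\beta^2 .$$

Distance to $K$ is 1-Lipschitz, so $\sqrt{1-e_1}\ge\sqrt{1-e_*}-\beta$. Both square roots are at most one, which gives $e_1\le e_*+2\beta$. ∎

For a set $\mathcal C$ closed under real scaling, write $h_{\mathcal C}(z)=\sup\{\langle v,z\rangle:v\in\mathcal C,\ |v|\le1\}$. Then $\operatorname{dist}^2(z,\mathcal C)=|z|^2-h_{\mathcal C}(z)^2$.

**Lemma A.1.** *If such a set $\mathcal C$ is the image of a polynomial map of degree at most two in $q$ variables, then $\mathbb Eh_{\mathcal C}(G)^2\le Cq$.*

*Proof.* Take $L$ unit vectors of $\mathcal C$ at mutual distance at least $\delta\le1$. A random hyperplane through the origin separates a given pair with probability at least $\delta/4$. By a union bound, some family of $N=q+\lceil(8/\delta)\ln L\rceil$ hyperplanes gives the vectors distinct strict sign patterns.

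By Warren (1968), $N\ge q$ polynomials of degree at most two in $q$ variables have at most $(8eN/q)^q$ strict sign patterns. Thus $s=(\ln L)/q$ satisfies $s\le\ln(8e(2+8s/\delta))$, and so $s\le C\ln(2/\delta)$.

Dudley's entropy integral gives $\mathbb Eh_{\mathcal C}(G)\le C\sqrt q$. Since $h_{\mathcal C}$ is 1-Lipschitz, its variance is at most one. ∎

**Proof of Proposition 3.3.** Fix $J$ and $b$, and let $\mathcal C=JK+\mathbb Rb$. This set is a quadratic image of $q=r(n+m)+1$ variables, and $\operatorname{dist}(Z+b,JK)\ge\operatorname{dist}(Z,\mathcal C)$. It therefore suffices to bound $\mathbb Eh_{\mathcal C}(Z)^2/P$.

Conditionally on $X$, we have $h_{\mathcal C}(G\Lambda)\le\|\Lambda\|\,h_{\mathcal C\Lambda}(G)$. Lemma A.1 gives

$$\mathbb Eh_{\mathcal C}(Z)^2\le Cq\,\mathbb E\|\Lambda\|^2\le C'q(1+m/T).$$

Conditioning on $\Xi$ gives the same bound with $n$ in place of $m$. Take the smaller bound and divide by $nm$. ∎

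## B Proofs of attainability

**Lemma B.1.** *Let $u_j=u_{j-1}-H_j/(\kappa j)$ with $\kappa>0$. Suppose that, given the past and $u_{j-1}=u$, the vector $H_j$ has mean $b(u)$ and*

$$\langle u,b(u)\rangle\ge\mu|u|^2,\qquad |b(u)-\kappa u|\le C|u|^2,$$
$$\|\mathbb EH_j\otimes H_j-\kappa I\|\le C(|u|+|u|^2),\qquad \mathbb E|H_j|^q\le C_q(1+|u|^q)\ \text{ for all }q,$$

*with $\mu>0$. Then $j\,\mathbb E\,u_j\otimes u_j\to I/\kappa$, uniformly over bounded $u_0$.*

*Proof.* We use Chung's lemma: if $0\le z_j\le(1-A/j)z_{j-1}+O(j^{-1-B})$ for large $j$, with $A>B>0$, then $z_j=O(j^{-B})$.

Put $\alpha=\min(1,\mu/\kappa)$ and $m_q(j)=\mathbb E|u_j|^{2q}$. Expanding the $2q$-th power gives

$$m_q(j)\le\big(1-2q\alpha/j+O(j^{-2})\big)m_q(j-1)+O(j^{-2})\,m_{q-1}(j-1)+O(j^{-2q}).$$

By induction on $q$, we get $m_q(j)=O(j^{-q\alpha})$. Splitting at $|u_j|=j^{-\alpha/4}$ and taking $q$ large yields $\mathbb E|u_j|^3\le j^{-\alpha/4}m_1(j)+O(j^{-3})$. Hence $Q_j=\mathbb E\,u_j\otimes u_j$ satisfies

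$$Q_j=(1-2/j)Q_{j-1}+I/(\kappa j^2)+o(\operatorname{tr}Q_{j-1}/j)+o(j^{-2}).$$

Taking traces gives $\operatorname{tr}Q_j=O(1/j)$. It follows that $j(j-1)Q_j-(j-1)(j-2)Q_{j-1}\to I/\kappa$, and summing proves the claim. ∎

**Proof of Theorem 4.1.** Put $u_j=\sqrt{(1-\eta)T}\,(W^*-W_j)$ and $\kappa=\pi e_*$. The algorithm has the form of Lemma B.1, with $H_j=\Pi_r(u+G)$ with probability $\pi$ and $H_j=0$ otherwise. This description shows that it is symmetric.

The function $g(y)=\frac12|\Pi_ry|^2=\sup_{v\in K}(\langle v,y\rangle-\frac12|v|^2)$ is convex, with gradient $\Pi_ry$ almost everywhere. Therefore $\Gamma(u)=\mathbb Eg(u+G)$ is smooth, even and convex, and $b=\pi\nabla\Gamma$.

The matrices $\nabla^2\Gamma(0)=\mathbb E\,\Pi_rG\otimes G$ and $\mathbb E\,\Pi_rG\otimes\Pi_rG$ are invariant under signed row and column permutations, so they are multiples of $I$. Each has trace $e_*P$, so both equal $e_*I$. Smoothness of Gaussian convolutions and the bound $|\Pi_ry|\le|y|$ now give the last three hypotheses of the lemma.

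For the first hypothesis, convexity gives $\langle u,\nabla\Gamma(u)\rangle\ge\Gamma(u)-\Gamma(0)$. The ratio $(\Gamma(u)-\Gamma(0))/|u|^2$ is continuous and positive for $u\ne0$, and tends to $e_*/2$ at zero. By Jensen's inequality its lower limit at infinity is at least $r/(2\min(n,m))$. It is therefore bounded below by a positive constant, and Lemma B.1 applies. ∎

**Lower bound in Theorem 5.1.** Let $\nu=\min(n,m,T)$ and $u_j=\sqrt T(W^*-W_j)$. In the matrix $(Y_j-W_{j-1}X_j)X_j^\top/\sqrt T$, keep $\min(r,\nu)$ uniformly chosen rows, columns or sample terms, according as $\nu=n$, $m$ or $T$.

The result $H_j$ has rank at most $r$, mean $\kappa u_{j-1}$ and second moment $\kappa I+O(|u_{j-1}|^2)$. Its higher moments satisfy the bound in Lemma B.1. With $\Delta_j=H_j/(\kappa j\sqrt T)$, the lemma gives $\mathsf C_j\to I/\kappa$. ∎

## C Proof of Theorem 4.2

**Notation.** Draw $W^*$ uniformly from the unit ball. Run two independent copies of the whole experiment, and mark the second with primes. Put

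$$u_j=\sqrt T(W^*-W_j),\qquad x_j=\sqrt{j/2}\,(u_j-u_j').$$

The law of $x_j$ is invariant under $x\mapsto-x$, and $\mathbb E\,x_j\otimes x_j\preceq\mathbb E\,\mathsf C_j(W^*)$. Call $j\ge2$ *controlled* if $\rho_{j-1},\rho_j\le c$.

Fix a large integer $k$ with $4^k\ge12c$, and let $\varepsilon=1/k$. Constants in $O(\cdot)$ depend only on $c$ and the regression model. Constants in $O_k(\cdot)$, and the meaning of "large $j$", may also depend on $k$. None of them depends on the rule. Define

$$w(x)=\frac1k\sum_{i=k+1}^{2k}\frac1{1+4^{-i}|x|^2},\qquad \chi(x)=w(x)\,x\otimes x,\qquad V_j=\mathbb E\chi(x_j).$$

**Lemma C.1** (Truncation). *The function $\chi$ and its first two derivatives are $O_k(1)$. Moreover:*

1. *$0\preceq\chi(x)\preceq x\otimes x$, $\ \operatorname{tr}\chi(x)\ge\frac12\min(|x|^2,1)$ and $1-w(x)\le4^{-k}|x|^2$.*
2. *$|x|\,|\nabla w(x)|\le6\varepsilon$.*
3. *If $y$ and $-y$ have the same law and $\mathbb E|y|^2\le2c$, then for every fixed $d$,*
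$$\mathbb E\chi(y-d)-\mathbb E\chi(y)=\chi(d)+O(\varepsilon)\operatorname{tr}\chi(d).$$

*Proof.* The function $\chi$ is the average of $\chi_M(x)=x\otimes x/(1+|x|^2/M^2)$ over $M=2^{k+1},\dots,2^{2k}$. We have $\chi_M(x)=M^2\chi_1(x/M)$, and $\chi_1$ is bounded with bounded derivatives of all orders. Also $\operatorname{tr}\chi_M(x)\ge\frac12\min(|x|^2,M^2)$. The first assertion and (1) follow.

For (2), put $s_i=4^{-i}|x|^2$. Then

$$|x||\nabla w|=2\varepsilon\sum_i\frac{s_i}{(1+s_i)^2}\le2\varepsilon\sum_i\min(s_i,1/s_i)\le\frac{16\varepsilon}3 .$$

For (3), let $H(d)=\mathbb E\chi_M(d-y)-\mathbb E\chi_M(y)-\chi_M(d)$. This function is even and vanishes at zero. Since $D^3\chi_M=O(1/M)$, its Hessian is $O(1/M)$, so $H(d)=O(|d|^2/M)$. Since $D^2\chi_M=O(1)$ and $\mathbb Ey=0$, Taylor expansion in $y$ also gives $H(d)=O(1)$. Hence $H(d)=O(1/M)\operatorname{tr}\chi_M(d)$. Average over $M$. ∎

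**Lemma C.2** (Nondegeneracy). *If $j$ is large and $\rho_j\le c$, then $I/384\preceq V_j\preceq cI$.*

*Proof.* The upper bound follows from Lemma C.1(1). For a unit vector $v$, let $s=\sqrt j\langle v,u_j\rangle$.

Shifting $W^*$ by $v/(2\sqrt{jT})$ changes the prior by $o(1)$ in total variation. It changes the law of the data by Kullback–Leibler divergence $1/8$, hence by at most $1/4$ in total variation. Since $W_j$ is a function of the data and the seeds, the laws of $s$ and $s+\frac12$ are within $\frac14+o(1)$ in total variation.

An open interval of length $\frac12$ is disjoint from its shift by $\frac12$. It therefore contains $s$ with probability at most $\frac58+o(1)\le\frac23$. As $\langle v,x_j\rangle=(s-s')/\sqrt2$, we get $\Pr(\langle v,x_j\rangle^2\ge\frac1{32})\ge\frac13$.

Finally, $\Pr(|x_j|^2>6c)\le\frac16$, and $w\ge\frac12$ outside this event. Thus $\langle v,V_jv\rangle\ge\frac16\cdot\frac1{32}\cdot\frac12$. ∎

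Now fix a controlled $j$, and write $u=u_{j-1}$, $u'=u'_{j-1}$ and $V=V_{j-1}$. Then $x_j=y-d$, where

$$y=\sqrt{j/2}\,(u-u'),\qquad d=\sqrt{jT/2}\,(\Delta_j-\Delta_j').$$

Let $\mathbb E_0$ denote expectation when $(u,u')$ keep their law but both copies receive pure noise as residuals at stage $j$. Under $\mathbb E_0$, the increment $d$ and the two scores $Z,Z'$ are jointly independent of $(u,u')$. Define

$$\bar Z=\frac{Z-Z'}{\sqrt2},\qquad \hat d=d\,\mathbf 1_{|d|\le1},\qquad a=\mathbb E_0\min(|d|^2,1),$$

$$D=\mathbb E_0\Big(\hat d-\frac{V\bar Z}{\sqrt j}\Big)^{\otimes2}+\mathbb E_0\big[\chi(d)\mathbf 1_{|d|>1}\big]\succeq0 .$$

**Lemma C.3** (One stage). *For large controlled $j$, we have $a=O(\operatorname{tr}D+1/j)$ and*

$$V_j=V+\frac{V-V^2}{j}+D+O(\varepsilon)\Big(\operatorname{tr}D+\frac1j\Big).\tag{4}$$

*Proof.* Put $\sigma=\mathbb E_0\operatorname{tr}\chi(d)$. By Lemma C.1(1),

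$$a/2\le\sigma\le2\operatorname{tr}D+O(1/j).$$

It thus suffices to bound each error by $O(\varepsilon)(\sigma+1/j)$. Write $V_j=\mathbb E\chi(y)+\mathbb E\delta$, where $\delta=\chi(y-d)-\chi(y)=O_k(\min(|d|,1))$.

**Rescaling.** We have $y=\sqrt{j/(j-1)}\,x_{j-1}$. Lemma C.1(2) gives $|w(y)-w(x_{j-1})|=O(\varepsilon/j)$. For large $j$, therefore,

$$\mathbb E\chi(y)=(1+1/j)V+O(\varepsilon/j).\tag{5}$$

**Change of measure.** Put

$$\ell=\langle u,Z\rangle+\langle u',Z'\rangle,\qquad h^2=\big(|uX_j|^2+|u'X_j'|^2\big)/T .$$

The true law has density $L=e^{\ell-h^2/2}$ with respect to the pure-noise law. Under the latter, given $u,u'$ and the inputs, $\ell$ is $N(0,h^2)$. Consequently $L-1-\ell$ has conditional second moment $e^{h^2}-1-h^2$ and conditional absolute mean at most $2+h$. Also $\mathbb E_0h^2=O(1/j)$.

Fix $R\ge1$ and split $\mathbb E_0[(L-1-\ell)\delta]$ at $h=R$.

- On $\{h>R\}$ we have $2+h\le3h^2/R$. This part is $O_k(1/(jR))$.
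- On $\{h\le R\}$ the conditional second moment is at most $e^{R^2}h^4$. Apply Cauchy–Schwarz with $(u,u')$ fixed, using $\mathbb E|X|^4<\infty$. This part is $O_k(e^{R^2/2}\sqrt a)\,\mathbb E(|u|^2+|u'|^2)=O_k(e^{R^2/2}\sqrt a/j)$.

Note that $\sqrt a/j\le(a+1/j)/\sqrt j$. Choosing first $R$ and then $j$ large gives

$$\mathbb E\delta=\mathbb E_0\delta+\mathbb E_0[\ell\delta]+O(\varepsilon)(a+1/j).\tag{6}$$

**Noise term.** Under $\mathbb E_0$, $d$ is independent of $y$. Parts (3) and (1) of Lemma C.1 give

$$\mathbb E_0\delta=\mathbb E_0\,\hat d\otimes\hat d+\mathbb E_0\big[\chi(d)\mathbf 1_{|d|>1}\big]+O(\varepsilon)\sigma .\tag{7}$$

**Drift term.** We have $\delta=-D\chi(y)[\hat d]+O_k(\min(|d|^2,1))$, where $D\chi$ is the derivative of $\chi$. By Hölder's inequality and $\mathbb E|Z|^4<\infty$, the remainder contributes

$$O_k(j^{-1/2}a^{3/4})=O_k(j^{-1/4})(a+1/j)$$

to $\mathbb E_0[\ell\delta]$.

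Let $A=\mathbb E_0\,\hat d\otimes\bar Z$, so that $\|A\|\le\sqrt a$. Exchanging the two batches and their seeds reverses the sign of $\hat d$. Hence

$$\mathbb E_0[\ell\hat d\mid u,u']=A(u-u')/\sqrt2=Ay/\sqrt j .$$

Furthermore,

$$D\chi(y)[Ay]=A\chi(y)+\chi(y)A^\top+\langle\nabla w(y),Ay\rangle\,y\otimes y .$$

By Lemma C.1(2), the last term has expectation $O(\varepsilon\sqrt a)$. Using (5) and $\sqrt{a/j}\le a+1/j$, we obtain

$$\mathbb E_0[\ell\delta]=-\frac{AV+VA^\top}{\sqrt j}+O(\varepsilon)(a+1/j).\tag{8}$$

Combine (5)–(8) and complete the square, using $\mathbb E_0\bar Z\otimes\bar Z=I$. This gives (4). ∎

**Lemma C.4** (The rank constraint). *Uniformly over linear maps $J$,*

$$\mathbb E_0|\bar Z-J\hat d|^2\ge P\big(1-\operatorname{cap}(JK)\big)-O(\sqrt a).$$

*Proof.* We may assume $a\le1/16$. Since $\Pr_0(|d|>\frac12)\le4a$, there is a fixed matrix $\Delta^0$ such that the event

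$$\mathcal G=\big\{\sqrt{jT/2}\,|\Delta_j-\Delta^0|\le\tfrac12\big\}$$

has probability at least $1-4a$. On $\mathcal G\cap\mathcal G'$ we have $\hat d=d$.

Let $\xi=Z-\sqrt{jT}\,J\Delta_j$, $b=\mathbb E_0[\xi\mid\mathcal G]$ and $f=\operatorname{dist}(Z-b,JK)$. Then

$$\mathbb E_0|\bar Z-J\hat d|^2\ge\tfrac12\mathbb E_0\big[|\xi-\xi'|^2\mathbf 1_{\mathcal G\cap\mathcal G'}\big]=\Pr{}_0(\mathcal G)\,\mathbb E_0\big[|\xi-b|^2\mathbf 1_{\mathcal G}\big]\ge(1-4a)\,\mathbb E_0[f^2\mathbf 1_{\mathcal G}].$$

As $f$ is 1-Lipschitz in $Z$, we have $\|f\|_{L^4}\le\|f\|_{L^2}+2\|Z\|_{L^4}$. Cauchy–Schwarz on the complement of $\mathcal G$ gives

$$\mathbb E_0[f^2\mathbf 1_{\mathcal G}]\ge(1-4\sqrt a)\,\mathbb E_0f^2-O(\sqrt a).$$

Finally, $\mathbb E_0f^2\ge P(1-\operatorname{cap}(JK))$ by definition. ∎

**Two potentials.** Let $\Phi(V)$ be either $\log\det V$ or $-\operatorname{tr}V^{-1}$. Its gradient is $\Lambda=V^{-1}$ or $\Lambda=V^{-2}$, respectively. On the compact convex set of Lemma C.2, the gradient lies between two positive multiples of $I$ and the Hessian is bounded. Take $k$ large, and then $j$ large and controlled. There are two cases.

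If $\operatorname{tr}D\ge j^{-2/3}$, the mean value theorem and (4) give, for a constant $c'>0$,

$$j\big(\Phi(V_j)-\Phi(V)\big)\ge c'j^{1/3}.\tag{9}$$

Otherwise $a=O(j^{-2/3})$ and $\|V_j-V\|^2=O(j^{-4/3})$. Taylor's formula and (4) then give

$$j\big(\Phi(V_j)-\Phi(V)\big)\ge\operatorname{tr}\big(\Lambda(V-V^2)\big)+(1-O(\varepsilon))\,j\operatorname{tr}(\Lambda D)-O(\varepsilon).\tag{10}$$

**Proof of (a).** Suppose $\mathrm{Eff}>e_1$. Then there is a $\lambda<1/e_1$ such that $\mathsf C_j\preceq\lambda I$ for all $W^*$ and all large $j$. All large $j$ are therefore controlled with $c=\lambda P$, and $V\preceq\lambda I$.

Take $\Phi=\log\det$. With $g=\sqrt j\,\hat d$,

$$\begin{aligned}j\operatorname{tr}(V^{-1}D)&\ge\mathbb E_0\big[\langle g,V^{-1}g\rangle-2\langle g,\bar Z\rangle\big]+\operatorname{tr}V\\&\ge\lambda\,\mathbb E_0|\bar Z-g/\lambda|^2-\lambda P+\operatorname{tr}V\\&\ge\operatorname{tr}V-\lambda e_1P-O(\sqrt a).\end{aligned}$$

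The last step is Lemma C.4 with $J$ a multiple of $I$. Since $\operatorname{tr}(V^{-1}(V-V^2))=P-\operatorname{tr}V$, the right side of (10) is at least $P(1-\lambda e_1)-O(\varepsilon)$.

Fix $k$ large enough to make this positive. In both cases (9) and (10), $\log\det V_j$ then increases by at least a positive constant times $1/j$ at every large $j$. It diverges, contradicting $V_j\preceq cI$.

**Proof of (c).** Take $\Phi=-\operatorname{tr}V^{-1}$, and write $f_j=\operatorname{tr}V_j^{-1}\le384P$. Lemma C.4 with $J=\sqrt j\,V^{-1}$ gives

$$j\operatorname{tr}(V^{-2}D)\ge\mathbb E_0\big|\bar Z-\sqrt j\,V^{-1}\hat d\big|^2\ge P(1-e_2)-O(\sqrt a).$$

Also $\operatorname{tr}(V^{-2}(V-V^2))=f_{j-1}-P$. Thus (10) implies

$$jf_j\le(j-1)f_{j-1}+Pe_2+O(\varepsilon).$$

For large $j$, (9) implies the same inequality. Summing over $\lceil\sqrt N\rceil<j\le N$ gives

$$f_N\le Pe_2+O(\varepsilon)+O(N^{-1/2}).$$

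Since $\rho_N\ge\operatorname{tr}V_N\ge P^2/f_N$, the claim follows by choosing $k$ and then $N_0$ large.

For a symmetric rule, the law of $x_j$ is invariant under signed row and column permutations. Every $V_j$ is then a multiple of $I$, so $JK=K$ and $e_1$ replaces $e_2$.

**Proof of (b).** If $\mathrm{Eff}_{\rm loss}>0$, then $\rho_j$ is bounded for large $j$. Apply (c) and let $\gamma\to0$. ∎

## D Proof of Proposition 5.2

By independence, the likelihood ratio of a batch satisfies $L_W=1+\langle W-\theta,S\rangle+o(|W-\theta|)$ in $L^2$. The fixed-point condition and the continuity of $\psi$ give

$$\mathbb E_\theta\psi(W,\mathcal D)=\mathbb E_\theta\big[\psi(W,\mathcal D)(1-L_W)\big]=-\mathbb E_\theta[\psi\otimes S]\,(W-\theta)+o(|W-\theta|),$$

where $\psi=\psi(\theta,\mathcal D)$. Hence $M=\mathbb E_\theta\,\psi\otimes S$, the usual identity for unbiased estimating equations.

Change coordinates by $(TF)^{1/2}$. The score now has covariance $I$, the set $K$ becomes a linear image $\widetilde K$, and $T\operatorname{tr}(FV)$ becomes $\operatorname{tr}V$. Multiplying (2) on both sides by $J=V^{-1}$ gives

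$$J=JM+M^\top J-J\Sigma J=I-\mathbb E\,(S-J\psi)^{\otimes2}.$$

Take traces, couple $S$ optimally with a standard Gaussian $G$, and apply Lemma A.1:

$$\operatorname{tr}J\le\mathbb E\,h_{J\widetilde K}(S)^2\le2\,\mathbb E\,h_{J\widetilde K}(G)^2+2\tau_T^2\le Cp+2\tau_T^2 .$$

The inequality $\operatorname{tr}V\cdot\operatorname{tr}J\ge P^2$ completes the proof. ∎
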